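# AMEND: OPTIMAL ALL-EQUILIBRIUM GUARANTEES FOR MONITOR COMMITTEES WITH AN ALIGNED MAJORITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A committee of monitors can pass an obedience audit and still decide badly, because an error that no member can fix alone gives no member a reason to deviate. We determine the best decision quality that obedience can certify when the aggregation rule is a design choice. The setting is one decision in a finite Bayesian environment, with a fixed but unknown majority of monitors that share the utility being maximized. The other monitors may behave arbitrarily, and the mediator may be an adversary who knows the state and every signal. The answer is the value of the worst public signal on which the aligned monitors agree. We construct **AMEND** (Aggregation by Majority-Endorsed, Noisily Drawn amendments), one sequence of finite rules that converges to this value in every such environment. It uses no payments and no knowledge of the prior, the utility, or the aligned set. No finite rule guarantees more, even if designed with that knowledge.

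With two states and conditionally i.i.d. signals of bounded strength, median voting, random dictatorship, their mixtures, and every two-action rule admit a constant loss at all committee sizes. Given a third action whose payoffs are not collinear with the other two, such as inspection, AMEND attains the optimal Chernoff error exponent in its worst equilibrium. A variant makes every Bayes–Nash equilibrium nearly as good as pooling the aligned monitors' signals, provided distinct signals induce distinct preferences. The ballots are very large and the audit tolerance is very small.

## 1 INTRODUCTION

Defenses for tool-using agents increasingly ask several monitors whether to allow, inspect, or block an action. If the monitors have objectives of their own, their reports are strategic choices. ORBIT (Anonymous, 2026) handles this with a mediator that privately recommends reports. An audit then checks *obedience*: no monitor gains by changing its report. Under median aggregation every policy can pass, since one dissenter cannot move a unanimous committee. ORBIT therefore mixes the median with a randomly chosen report. Its experiments show that this excludes some policies, but leave open whether obedience improves decisions.

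We ask what obedience can guarantee about decisions, and which rule makes that guarantee strongest. Existing results point to a difficulty. Common-interest committees have good equilibria (McLennan, 1998), but an audit accepts bad ones too. A sender of extra information can induce any state-contingent outcome in a large majority election (Heese & Lauermann, 2024). A dictator avoids coordination failures but may be the compromised monitor. Mechanisms that remove bad equilibria are typically built for a specified environment and use fines or unbounded messages. Appendix A discusses this work.

Table 1: Summary of results. Environments are finite, and the monitors in a fixed majority $H$ share one utility.

| Claim & Setting | Key Result | Statement |
|---|---|---|
| Obedience has an exact value. *Arbitrary signals and mediator* | One sequence of rules approaches the consensus value in each environment. No finite rule exceeds it. | Thms. 1, 2 |
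| Voting keeps a constant loss. *Two states, conditionally independent bounded signals* | This holds for ORBIT's rule and every two-action rule. | Prop. 1 |
| A third action restores learning. *As above, with i.i.d. signals and non-collinear payoffs* | The worst loss is $e^{-(1+o(1))C\lvert H\rvert}$, where $C$ is the Chernoff information. | Thm. 3, Cor. 1 |
| All equilibria can pool evidence. *Uninformative mediator, separated signals* | Utility is at least the pooled optimum minus $o(1)$. | Thm. 4 |

We make three contributions. **(1)** We construct a rule in which a joint correction by any majority is, up to a small error, a positive combination of its members' unilateral deviations. This holds at every ballot profile (§2.2). **(2)** We use it to identify the optimal guarantee and approach it without knowing the environment (§2.3). **(3)** We derive jury theorems that hold in every equilibrium (§3). Table 1 lists their conditions.

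## 2 Certifying Decisions in a Mediated Bayesian Game

There are $m$ monitors and a set $\mathcal D$ of $k\ge2$ interventions. An *environment* consists of a distribution of $(\omega,t_1,\dots,t_m)$ on a finite set $\Omega\times T_1\times\dots\times T_m$ and a utility vector $u=u(\omega)\in[0,1]^{\mathcal D}$. Monitor $i$ observes $t_i$. In a temporal application, $\omega$ includes the history and $u$ contains the fixed continuation values.

An *aggregator* $K$ gives each monitor a finite ballot set $C_i$ and maps each ballot profile $c$ to a lottery $K(c)\in\Delta(\mathcal D)$. ORBIT's aggregator $K_\eta$ has $C_i=\mathcal D$. It takes the median with probability $1-\eta$ and a uniformly chosen ballot otherwise.

A *mediator* is any conditional distribution $x(c\mid\omega,t)$. Its utility is $U(x)=\mathbb E\langle u,K(c)\rangle$. Let $H$ be the set of *aligned* monitors, whose utility is $u$. Their deviation regret is

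$$
\mathrm{Reg}_H(x)=\max_{i\in H}\ \max_{\sigma:T_i\times C_i\to C_i}\mathbb E\big\langle u,\,K(\sigma(t_i,c_i),c_{-i})-K(c)\big\rangle .
$$

We impose nothing on ballots outside $H$. Every Bayes correlated equilibrium (Bergemann & Morris, 2016) has $\mathrm{Reg}_H=0$, whatever the other monitors want.

**Definition 1 (Certified value).** *For a given environment and aligned set, the value certified at tolerance $\rho\ge0$ is*

$$
\mathrm{Val}_\rho(K)=\min\{U(x):\mathrm{Reg}_H(x)\le\rho\}.
$$

The feasible set is compact. It is nonempty because recommending a utility-maximizing profile in each state is obedient.

The platform knows only that $H$ belongs to a family $\mathcal H$ of nonempty sets. The family is *intersecting* if every two of its members meet. The main example is the family of all strict majorities.

### 2.1 The Value of Consensus

For a random variable $Y$, let $V(Y)=\mathbb E\max_d\mathbb E[u_d\mid Y]$ be the value of deciding optimally from $Y$. Preferences over lotteries depend only on the direction of the centered utility $\bar u=u-(\frac1k\sum_du_d)\mathbf 1$. Unmarked norms are Euclidean, so $\|\bar u\|\le\sqrt k/2$. Let

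$$
\mathbb S=\Big\{z\in\mathbb R^{\mathcal D}:\sum_dz_d=0,\ \|z\|=1\Big\}.
$$

Consider an $\mathbb S$-valued variable $Z$, jointly distributed with $(\omega,t)$. It can be read as a public announcement of how to rank lotteries. Monitor $i$'s disagreement with it is

$$
\Delta_i(Z)=\mathbb E\big[\|v_i\|-\langle v_i,Z\rangle\big],\qquad v_i=\mathbb E[\bar u\mid t_i,Z].
$$

**Definition 2 (Consensus value).** *The variable $Z$ is a consensus for $H$ if $\Delta_i(Z)=0$ for every $i\in H$. The consensus value $V_{\rm con}$ is the infimum of $V(Z)$ over all such $Z$.*

At a consensus, $v_i=\|v_i\|Z$ almost surely, so no aligned monitor's signal reverses any announced comparison. This is an ordinal form of agreement in the sense of Aumann (1976). The direction of $\mathbb E[\bar u\mid t_H]$, fixed arbitrarily when that vector is zero, is a consensus. Hence $V_{\rm con}\le V(t_H)$.

### 2.2 Turning Joint Corrections into Unilateral Deviations

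The construction takes the following inputs:

- A finite set $O$ of internal outcomes, with a default $o_0$.
- A finite ordered set $A$ of *motions*. Motion $a$ has a nonempty sponsor set $H_a$, and every two sponsor sets meet.
- A finite set $\mathcal P$ of *payloads*.
- For each $a\in A$ and $p\in\mathcal P^{H_a}$, an *amendment* $\Phi_{a,p}:O\to O$. Maps on $O$ also act linearly on measures, by push-forward.

Fix an integer $n\ge\max\{2,m,|A|\}$ and set

$$
\delta=n^{-10},\qquad W=n^7,\qquad B=n^8,\qquad M=2n^{11}.
$$

**Ballots.** A *token* for monitor $i$ is a pair consisting of a motion it sponsors and a payload. A ballot has a *header*, containing one token $(a,p_{a,i})$ for each such motion, and a *list* of at most $M$ tokens.

**Sampling.** For each motion $a$ and each slot $s\in\{1,\dots,M+B+W\}$, independently draw a Poisson$(\delta)$ number of *marks*. For each mark and each $i\in H_a$, independently draw an offset $\xi$ uniformly from $\{B,\dots,B+W-1\}$. The mark's *index* for $i$ is $r=s-\xi$.

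If $r\le0$, the mark selects a copy of $i$'s header token for $a$. If $r\ge1$, it selects a copy of the $r$-th token with motion $a$ in $i$'s list, if there is one. The word $y_i$ consists of the header copies in the order of $A$, followed by the list copies in list order.

**Reading.** Put $F_0(y)=o_0$. For $h\ge1$, suppose some motion $a$ appears in the first token of $y_i$ for every $i\in H_a$. There is at most one such motion, because sponsor sets intersect. Let $p$ collect the payloads of these tokens, and let $y'$ result from deleting them. Put

$$
F_h(y)=\Phi_{a,p}(F_{h-1}(y')).
$$

If there is no such motion, put $F_h(y)=o_0$. Let $F(y)\in\Delta(O)$ be the law of $F_h(y)$ for $h$ uniform on $\{1,\dots,n\}$. The internal outcome has law $f(c)=\mathbb E F(y)$.

Write $\mathrm{push}_a c_i$ for the ballot obtained by prepending the header token for $a$ to the list. The last token is dropped if the length exceeds $M$, and the header is unchanged.

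**Lemma 1 (Unilateral deviations reproduce an amendment).** *Fix any profile $c$ and motion $a$, and let $p=(p_{a,i})_{i\in H_a}$ be the header payloads. Then*

$$
\Big\|\,n^{10}\sum_{i\in H_a}\big[f(\mathrm{push}_ac_i,c_{-i})-f(c)\big]-\big[\Phi_{a,p}f(c)-f(c)\big]\Big\|_1\le\frac{40m}{n}.\tag{1}
$$

*If $c'$ differs from $c$ only in one header payload for $a$, changing $p$ to $p'$, then*

$$
\Big\|\,n^2\big[f(c')-f(c)\big]-\big[\Phi_{a,p'}f(c)-\Phi_{a,p}f(c)\big]\Big\|_1\le\frac{22}{n}.\tag{2}
$$

Appendix B gives the proof. When all sponsors push together, the amendment is applied with probability about $\delta$. The independent offsets reduce interactions between their pushes to order $(mn/W)^2$, which is much smaller than $\delta$ for large $n$. The joint effect is therefore almost the sum of the individual effects. Monitors outside $H_a$ have no tokens for $a$, so they cannot disturb this calculation.

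### 2.3 Guarantees and Optimality

AMEND uses an internal outcome consisting of an action and a preference direction. The motion $(H,j)$ lets coalition $H$ endorse an amendment written by its member $j$. With small probability, the direction determines the implemented lottery, which gives monitors a reason to correct it.

**Theorem 1 (Obedience forces approximate consensus).** *Let $\mathcal H$ be intersecting and $0<\varepsilon<1$. There are a finite aggregator $\mathsf A_\varepsilon$ and a tolerance $\rho_\varepsilon>0$, depending only on $(m,k,\mathcal H,\varepsilon)$, with the following property. For every environment, every $H\in\mathcal H$, and every mediator with $\mathrm{Reg}_H(x)\le\rho_\varepsilon$, there is a finitely valued $Z\in\mathbb S$ such that*

$$
\max_{i\in H}\Delta_i(Z)\le\varepsilon\qquad\text{and}\qquad U(x)\ge V(Z)-\varepsilon .
$$

*For fixed $k$, the ballot length in bits and $1/\rho_\varepsilon$ are polynomial in $m$, $|\mathcal H|$, and $1/\varepsilon$.*

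**Theorem 2 (The exact value of obedience).**

*(a) For every environment, aligned set, and finite aggregator $K$, we have $\mathrm{Val}_0(K)\le V_{\rm con}$.*

*(b) If $\mathcal H$ is intersecting, then for every environment and every $H\in\mathcal H$,*

$$
\lim_{\varepsilon\to0}\mathrm{Val}_{\rho_\varepsilon}(\mathsf A_\varepsilon)=V_{\rm con}=\sup_K\mathrm{Val}_0(K).
$$

*(c) If $\mathcal H$ contains two disjoint sets, then every finite aggregator has $\mathrm{Val}_0(K)\le V_{\rm con}-\frac12$ for some environment and some $H\in\mathcal H$.*

The supremum in (b) includes rules tailored to the environment and to $H$. In particular, it includes rules that ignore every misaligned monitor. In the limit, neither ignorance of the environment nor an unidentified Byzantine minority lowers the guarantee. Part (c) shows that intersection is exactly the condition needed. Appendix C contains the proofs for this section and the next.

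## 3 Consequences for Monitor Committees

A *jury environment* has two states, benign ($0$) and attack ($1$), both with positive probability. Each state has a unique optimal action $d_\omega$, and $d_0\ne d_1$. Given $\omega$, the aligned signals are independent, with full-support laws $P_{\omega,i}$ satisfying $|\log(P_{1,i}/P_{0,i})|\le L$. The worst obedient loss is

$$
\mathrm{Loss}_\rho(K)=V(\omega)-\mathrm{Val}_\rho(K).
$$

### 3.1 Voting Keeps a Constant Loss

**Proposition 1 (Herding survives the audit).** *In a jury environment, suppose that $k=2$, or that $K$ can output each of $d_0$ and $d_1$ with probability one. Then $\mathrm{Loss}_0(K)$ is at least a positive constant depending only on the prior, $u$, and $L$.*

The proposition covers $K_\eta$ for every $\eta\in[0,1]$ and every committee size. Its proof is the informational-cascade argument of Bikhchandani et al. (1992): a public hint that outweighs each signal separately can make the committee ignore all of them. To avoid this loss, a rule needs a third action and must be unable to implement at least one of $d_0,d_1$ with certainty.

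### 3.2 A Third Action Restores the Optimal Error Exponent

Call the payoffs *non-collinear* if the points $(u_d(0),u_d(1))$, $d\in\mathcal D$, do not lie on one line. Equivalently, the $k\times2$ matrix $\bar U=[\bar u(0),\bar u(1)]$ has smallest singular value $\theta>0$. This holds whenever ALLOW, INSPECT, and BLOCK are each uniquely best at some belief, as in ORBIT's worked example.

**Theorem 3 (A jury theorem for every obedient mediator).** *Let $\mathcal H$ be intersecting and $H\in\mathcal H$. In a jury environment with non-collinear payoffs,*

$$
\mathrm{Loss}_{\rho_\varepsilon}(\mathsf A_\varepsilon)\le\min_{0\le\gamma\le1}\prod_{i\in H}\sum_{s\in T_i}P_{0,i}(s)^{1-\gamma}P_{1,i}(s)^{\gamma}+\varepsilon+\frac{mL\sqrt{k\varepsilon}}{\theta}.
$$

The first term is Chernoff's bound for a statistician who sees all aligned signals directly.

**Corollary 1 (Optimal exponent).** *Fix the prior and non-collinear payoffs of a jury environment. Let all aligned monitors have the same signal laws $P_0\ne P_1$, and put $C=-\min_{\gamma\in[0,1]}\log\sum_sP_0(s)^{1-\gamma}P_1(s)^\gamma$. Take $\mathcal H$ to be all strict majorities and $\varepsilon=e^{-m^2}$. For any sequence of aligned majorities $H$, as $m\to\infty$,*

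$$
\mathrm{Loss}_{\rho_\varepsilon}(\mathsf A_\varepsilon)=e^{-(1+o(1))C|H|}.
$$

*No sequence of finite aggregators has a larger exponent, even at tolerance zero.*

Inspection thus has a use beyond the evidence it collects. With two actions, a monitor's preferences reveal only which side of a threshold its belief lies on. With a non-collinear third action, they determine the belief.

### 3.3 Without Extra Information, Every Equilibrium Pools the Evidence

Return to general environments, with arbitrarily correlated signals, and write $b_i(t_i)=\mathbb E[\bar u\mid t_i]$. A mediator is *uninformative* if $\mathbb E[\bar u\mid t_i,c_i]=b_i(t_i)$ for every $i\in H$. Every mixed Bayes–Nash equilibrium has this property. Ballots outside $H$ may still depend on everything.

An environment is *$\chi$-separated*, for $\chi>0$, if the vectors $b_i(s)$ are nonzero and their directions $z_i(s)=b_i(s)/\|b_i(s)\|$ satisfy

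$$
\|b_i(s)\|\,\|z_i(s)-z_i(s')\|^2\ge4\chi
$$

for every $i\in H$ and all distinct signals $s,s'$ of positive probability. When $k\ge3$ and $|\Omega|\ge2$, a generic environment is separated for some $\chi$, since being parallel is a proper algebraic condition on two such vectors.

**Theorem 4 (Pooling in every equilibrium).** *Let $\mathcal H$ be intersecting and $0<\varepsilon<1$. There is a finite aggregator $\mathsf A^+_\varepsilon$, depending only on $(m,k,\mathcal H,\varepsilon)$, with the following property. For every $H\in\mathcal H$, every $\chi$-separated environment, and every uninformative mediator with $\mathrm{Reg}_H(x)=0$,*

$$
U(x)\ge V(t_H)-2\varepsilon-\frac{mk\varepsilon^2}{\chi}.
$$

## 4 Limitations

The aligned monitors must share the utility by which decisions are evaluated. ORBIT permits different cost weights. Three of the five monitors in its matched experiment share a weight, and our results would apply to that majority's utility. The aligned set must also be fixed across states, and regret is computed under the true distribution of play. We cover one decision with fixed continuation values.

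The construction is not practical as stated. The polynomial in Theorem 1 has high degree. For at most $r<m/2$ faults we have $|\mathcal H|\le(m+1)^r$, but the family of all majorities is exponential in $m$. The aggregator of Theorem 4 is larger still. Convergence in Theorem 2(b) is proved separately for each environment, with no uniform rate.

## 5 Conclusion

When a fixed majority shares a utility, the most that obedience can certify is the value of that majority's worst consensus. One sequence of finite rules approaches this value in every finite environment. In i.i.d. jury environments with a non-collinear third action, the guarantee has the same error exponent as direct access to the aligned monitors' evidence. It remains open whether ballots of polynomial length and an inverse-polynomial tolerance suffice against a constant fraction of faults.

## AI USE DISCLOSURE

This manuscript and its proofs were produced by an AI system. The proofs have not been machine-checked.

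## APPENDICES

**Appendix organization.** Appendix A reviews related work and credits borrowed techniques. Appendix B proves Lemma 1. Appendix C proves the remaining results.

## A EXTENDED RELATED WORK

**Strategic monitors.** The mediated model and the obedience audit come from ORBIT and from Shah et al. (2026). The latter show that a median stays within the range of honest recommendations under a Byzantine minority. That property does not constrain the quality of the recommendations. Bergemann et al. (2026) design rewards for AI agents. They focus on making the target one equilibrium and leave full implementation for future work.

**Jury theorems and persuasion.** Feddersen & Pesendorfer (1997) establish information aggregation in large elections under a fixed information structure. Laslier & Weibull (2008) show that slightly randomized majority rules can make sincere voting the unique equilibrium, again without extra information. Schoenebeck & Tao (2021) aggregate information in a strong equilibrium, a concept that itself excludes profitable joint deviations. We assume only unilateral obedience and allow arbitrary extra information. Heese & Lauermann (2024) show that such information defeats majority rule. Their voters have heterogeneous private preferences, which we do not cover.

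**Implementation.** Abreu & Matsushima (1992) use finite mechanisms with small individual penalties. Banerjee et al. (2025) implement in correlated equilibrium under complete information, using transfers. Eliaz (2002) allows faulty players under complete information. Serrano & Vohra (2005) give the closest precedent for Theorem 4, and separation is a quantitative form of their type-diversity condition. They allow general preferences, but their mechanism depends on the environment and has unbounded messages. Brooks & Du (2024) study guarantees over all information structures and equilibria for a specified environment. We know of no earlier sequence of finite, transfer-free rules that approaches the optimal guarantee in all common-interest environments, even without faults.

**Agreement and accuracy.** Mossel et al. (2011) show that, with conditionally independent signals, an agreed posterior computed from those signals equals the pooled posterior. Our consensus is approximate and may depend on the state through an adversary, so their result does not apply directly. Like them, we use additivity of log-likelihood ratios. Lee (1993) showed that rich action sets can prevent cascades. Here lotteries over three actions play that role.

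**Borrowed techniques.** Eliciting preferences with a rarely used lottery follows Abreu & Matsushima (1992). Combining obedience constraints into a pointwise inequality is standard duality (Myerson, 1997; Brooks & Du, 2024). Private noise, a boundary region with forced behavior, and a translation argument are the ingredients of global games (Carlsson & van Damme, 1993; Frankel et al., 2003). Reconstructing a sequence from overlapping local records comes from trace theory (Diekert & Rozenberg, 1995). Lemma 1 combines the last two ideas inside an aggregator.

## B ANALYSIS OF THE AMENDMENT PROCEDURE

We use two facts about reading. First, $F(y)$ depends only on the first $n$ tokens of each word. Second, let $(a,p)y$ result from prepending $(a,p_i)$ to $y_i$ for each $i\in H_a$. Then $F_h((a,p)y)=\Phi_{a,p}(F_{h-1}(y))$. Averaging over $h$ gives

$$
\|F((a,p)y)-\Phi_{a,p}F(y)\|_1\le2/n.\tag{3}
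$$

Call a mark a *front mark* if its slot is at most $B+W$. Only front marks can select header copies, even if offsets are raised by one. The total number of front marks is Poisson with mean

$$
\beta=\delta(B+W)|A|\le2/n.
$$

### B.1 Pushing a Token

*Proof of Equation 1.* Let $c^{+i}$ be the profile in which $i\in H_a$ pushes without dropping a token. The sampling rule also defines $f(c^{+i})$. For $J\subseteq H_a$, let $f^J$ be the outcome law at $c$ when the offsets of all $a$-marks for monitors in $J$ are raised by one. Write $f=f(c)$.

**Step 1: dropping the last token has little effect.** Suppose $i$'s list in $c^{+i}$ has $M+1$ tokens, since otherwise nothing is dropped. Each index in $\{1,\dots,M+1\}$ is reached from $W$ slots, with probability $1/W$ from each. By Poisson splitting, the numbers of copies of these tokens are independent Poisson$(\delta)$ variables.

Dropping the last token can change the first $n$ tokens of $y_i$ only if that token is selected and the other $M$ tokens yield fewer than $n$ copies. Their total is Poisson$(2n)$. By Chebyshev's inequality, the event has probability at most $\delta\cdot2/n$. Hence

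$$
\|f(\mathrm{push}_ac_i,c_{-i})-f(c^{+i})\|_1\le4\delta/n.\tag{4}
$$

**Step 2: a push is almost an offset shift.** Use the same marks and offsets for $f(c^{+i})$ and $f^{\{i\}}$. Consider an $a$-mark whose unshifted index for $i$ is $r$.

- If $r\le0$, both experiments select a header copy.
- If $r\ge2$, both select the $(r-1)$-th $a$-token of the original list, if it exists.
- If $r=1$, both select $(a,p_{a,i})$. The first experiment places it just after all header copies, and the second places it among the header copies for $a$.

The words can therefore differ only if some $a$-mark has index $1$ for $i$ and another motion has a front mark. These events are independent, with probabilities at most $\delta$ and $\beta$. Thus

$$
\|f(c^{+i})-f^{\{i\}}\|_1\le2\delta\beta\le4\delta/n.\tag{5}
$$

**Step 3: shifts are almost additive.** Condition on all marks and on the offsets for other motions. Let $N$ be the number of $a$-marks. Let $\nu_i$ be the law of $i$'s $N$ offsets, and $\nu_i'$ their law after shifting. Shifting one offset changes its law by $2/W$ in $\ell_1$, so $\|\nu_i'-\nu_i\|_1\le2N/W$.

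With all indices ranging over $H_a$, telescoping gives

$$
\bigotimes_i\nu_i'-\bigotimes_i\nu_i-\sum_i\nu_{<i}\otimes(\nu_i'-\nu_i)\otimes\nu_{>i}
=\sum_i(\nu'_{<i}-\nu_{<i})\otimes(\nu_i'-\nu_i)\otimes\nu_{>i}.
$$

The right side has norm at most $\binom m2(2N/W)^2\le2m^2N^2/W^2$. Integrate the probability vector $F(y)$ against this signed measure and remove the conditioning. The variable $N$ is Poisson with mean $\delta(M+B+W)\le3n$, so $\mathbb EN^2\le12n^2$. Using $m\le n$,

$$
\Big\|f^{H_a}-f-\sum_{i\in H_a}(f^{\{i\}}-f)\Big\|_1\le\frac{24m^2n^2}{W^2}\le\frac{24m\delta}{n}.\tag{6}
$$

**Step 4: a joint shift adds one slot.** Raising every sponsor's offsets is the same as moving every $a$-mark down one slot. The last original slot has index at least $M+1$ and selects nothing. Thus $f^{H_a}$ is the law obtained from the original experiment by adding an independent slot $0$ for motion $a$.

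If that slot is empty, the outcome law is $f$. Let $g$ be the law when it holds exactly one mark. This mark selects a header copy for every sponsor. Unless there is a front mark in the original slots, it changes $y$ to $(a,p)y$. Equation 3 gives

$$
\|g-\Phi_{a,p}f\|_1\le2/n+2\beta\le6/n.
$$

The Poisson$(\delta)$ and Bernoulli$(\delta)$ laws differ by at most $2\delta^2$ in $\ell_1$. Therefore

$$
\|f^{H_a}-f-\delta(\Phi_{a,p}f-f)\|_1\le6\delta/n+2\delta^2\le8\delta/n.\tag{7}
$$

Sum Equations 4 and 5 over the sponsors, add Equations 6 and 7, and divide by $\delta$. The total error is at most $(8m+24m+8)/n\le40m/n$. □

### B.2 Changing a Header

*Proof of Equation 2.* Use the same randomness for $c$ and $c'$. Their words coincide unless $a$ has a front mark.

Let $E$ be the event that there is exactly one front mark, that it belongs to $a$, and that its slot is at most $B$. Since $\delta B=n^{-2}$, we have $\Pr(E)=n^{-2}e^{-\beta}$. Let $E'$ be the event that $a$ has a front mark but $E$ fails. Then

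$$
\Pr(E')\le\delta(B+W)-n^{-2}e^{-\beta}\le n^{-2}(1/n+\beta)\le3n^{-3}.
$$

Let $y^\circ$ be the words selected by the non-front marks. They are the same for $c$ and $c'$ and are independent of $E$. Put $g^\circ=\mathbb EF(y^\circ)$, so that $\|g^\circ-f(c)\|_1\le2\beta\le4/n$.

On $E$, the two word profiles are $(a,p)y^\circ$ and $(a,p')y^\circ$. Applying Equation 3 twice and bounding the contribution of $E'$ gives

$$
\big\|n^2[f(c')-f(c)]-e^{-\beta}(\Phi_{a,p'}-\Phi_{a,p})g^\circ\big\|_1\le4/n+6/n.
$$

Replacing $g^\circ$ by $f(c)$ costs at most $8/n$. Replacing $e^{-\beta}$ by $1$ costs at most $4/n$. The total is $22/n$. □

## C PROOFS

The error vectors in Lemma 1 have coordinates summing to zero. Pairing such a vector with a function taking values in $[0,1]$ gives at most half its $\ell_1$ norm in absolute value.

### C.1 From Obedience to Consensus

*Proof of Theorem 1.* **The aggregator.** Let $\mathcal N\subset\mathbb S$ be an $(\varepsilon/k)$-net with at most $(3k/\varepsilon)^k$ points. Set $O=\mathcal D\times\mathcal N$, and let $\mathcal P$ be the set of all maps $O\to O$. The motions are the pairs $a=(H,j)$ with $j\in H\in\mathcal H$. Their sponsors are $H_a=H$, and their amendments are $\Phi_{a,p}=p_j$. Choose

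$$
n=\big\lceil\max\{m|\mathcal H|,\,132mk/\varepsilon^2\}\big\rceil,\qquad\rho_\varepsilon=n^{-11},\qquad\kappa=\varepsilon/2.
$$

The aggregator $\mathsf A_\varepsilon$ draws $(d^*,Z)\sim f(c)$ and implements the lottery $\ell(d^*,Z)$, where

$$
\ell(d,z)=(1-\kappa)\mathbf e_d+\kappa(\mathbf 1+z)/k.
$$

This is a probability vector because $z\in\mathbb S$. A ballot has at most $|A|+M$ tokens, each described by $O(\log|A|+|O|\log|O|)$ bits. This proves the size claims.

**No aligned monitor has a valuable amendment.** Fix $j\in H$, let $a=(H,j)$, and choose a map $\psi_s:O\to O$ for each $s\in T_j$. Let $c_j'$ be $c_j$ with its header payload for $a$ replaced by $\psi_{t_j}$. Adding Equations 1 and 2 gives, for every $c$ and $t_j$,

$$
\psi_{t_j}f(c)-f(c)=n^{10}\sum_{i\in H}\big[f(\mathrm{push}_ac_i,c_{-i})-f(c)\big]+n^2\big[f(c_j',c_{-j})-f(c)\big]+\mathrm{err},
$$

with $\|\mathrm{err}\|_1\le62m/n$. Pair this identity with $o\mapsto\langle u(\omega),\ell(o)\rangle$ and take expectations. Each bracket becomes the gain from a unilateral deviation by an aligned monitor, which is at most $\rho_\varepsilon$. Hence

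$$
\mathbb E\big\langle u,\ell(\psi_{t_j}(d^*,Z))-\ell(d^*,Z)\big\rangle\le(mn^{10}+n^2)\rho_\varepsilon+\frac{31m}n\le\frac{33m}{n}\le\frac{\varepsilon^2}{4k}.\tag{8}
$$

**Amending the direction.** Let $\psi$ keep the action and replace $Z$ by a net point $Z'$ nearest to the direction of $v_j=\mathbb E[\bar u\mid t_j,Z]$. Choose $Z'=Z$ if $v_j=0$. Then $\langle v_j,Z'\rangle\ge(1-\varepsilon/k)\|v_j\|$, and the left side of Equation 8 equals $(\kappa/k)\mathbb E\langle v_j,Z'-Z\rangle$. Therefore

$$
\Delta_j(Z)\le\frac k\kappa\cdot\frac{\varepsilon^2}{4k}+\frac\varepsilon k\cdot\frac{\sqrt k}2\le\varepsilon.
$$

**Amending the action.** Let $\psi$ keep $Z$ and replace $d^*$ by an optimal action given $Z$. Equation 8 gives $(1-\kappa)(V(Z)-\mathbb Eu_{d^*})\le\varepsilon/2$. Thus

$$
U(x)\ge(1-\kappa)\mathbb Eu_{d^*}\ge(1-\kappa)V(Z)-\varepsilon/2\ge V(Z)-\varepsilon.\qquad\square
$$

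### C.2 Optimality

*Proof of Theorem 2.* **(a)** Let $Z$ be a consensus. The mediator draws $Z$ given $(\omega,t)$ and recommends the first profile $c$, in a fixed order, that maximizes $\langle Z,K(c)\rangle$. For $i\in H$, any deviation $c_i'=\sigma(t_i,c_i)$ is a function of $(t_i,Z)$. Its expected gain is therefore

$$
\mathbb E\langle v_i,K(c_i',c_{-i})-K(c)\rangle=\mathbb E\big[\|v_i\|\,\langle Z,K(c_i',c_{-i})-K(c)\rangle\big]\le0.
$$

The ballots depend only on $Z$, so $U(x)\le V(Z)$. Take the infimum over $Z$.

**(b)** Part (a) gives $\mathrm{Val}_{\rho_\varepsilon}(\mathsf A_\varepsilon)\le\mathrm{Val}_0(\mathsf A_\varepsilon)\le V_{\rm con}$. For the reverse inequality, take a sequence $\varepsilon_l\to0$ attaining the lower limit. Apply Theorem 1 to minimizing mediators to obtain $Z_l$. By compactness, a subsequence of the laws of $(\omega,t,Z_l)$ converges weakly to the law of some $(\omega,t,Z)$, with the same marginal on $(\omega,t)$.

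For every $\mathbb S$-valued $Y$,

$$
\Delta_i(Y)=\sup_g\mathbb E\langle\bar u,g(t_i,Y)-Y\rangle,\qquad V(Y)=\sup_\pi\mathbb E\langle u,\pi(Y)\rangle,
$$

where $g$ is measurable into the unit ball and $\pi$ is measurable into $\Delta(\mathcal D)$. Both suprema may be restricted to continuous maps: continuous maps are dense in $L^1$, and projection onto these convex sets is continuous and nonexpansive. Thus $\Delta_i$ and $V$ are lower semicontinuous under weak convergence.

It follows that $\Delta_i(Z)=0$ for every $i\in H$, and that

$$
\liminf_l\mathrm{Val}_{\rho_{\varepsilon_l}}(\mathsf A_{\varepsilon_l})\ge\liminf_lV(Z_l)\ge V(Z)\ge V_{\rm con}.
$$

**(c)** Let $H,H'\in\mathcal H$ be disjoint. Take one state and no signals, fix $d$, and put $u=\mathbf e_d$ and $u'=\mathbf 1-\mathbf e_d$. Consider a mixed Nash equilibrium of $K$ in which $H$ has utility $u$ and everyone else has utility $u'$. It is obedient for both $(u,H)$ and $(u',H')$. Its two utilities sum to $1$, whereas each consensus value equals $1$. □

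### C.3 Jury Environments

For finitely valued $Y$, let $\alpha(Y)=\sum_y\min_\omega\Pr(\omega,Y=y)$ be the Bayes error of guessing the state from $Y$. Let $g_0>0$ be the smallest loss from a suboptimal action in either state. Then

$$
g_0\,\alpha(Y)\le V(\omega)-V(Y)\le\alpha(Y).\tag{9}
$$

The lower bound holds because every action is suboptimal in some state. The upper bound follows by playing the optimal action for the more likely state.

*Proof of Proposition 1.* Let $Y$ equal $\omega$, flipped independently with probability $\varphi\le1/2$. Given $(t_i,Y)$ with $i\in H$, the odds that $\omega\ne Y$ are at most

$$
\frac{\varphi}{1-\varphi}\cdot\frac{e^L}{\min_\omega\Pr(\omega)}.
$$

Choose $\varphi>0$, depending only on the prior, $u$, and $L$, so that $d_Y$ is always optimal given $(t_i,Y)$.

Recommend a profile that maximizes the probability of $d_Y$. If that probability is one, no deviation helps. If $k=2$, a deviation can only move probability from $d_Y$ to the other action, so again none helps. The ballots depend only on $Y$. By Equation 9, the loss is at least $g_0\alpha(Y)\ge g_0\varphi\min_\omega\Pr(\omega)$. □

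*Proof of Theorem 3.* Take $Z$ from Theorem 1 for a minimizing mediator, and put $\tau=\sqrt{k\varepsilon}/\theta$. By Equation 9, the loss is at most $\alpha(Z)+\varepsilon$. It remains to bound $\alpha=\alpha(Z)$, which we may assume is positive.

**Given $Z$, each signal says little about the state.** Fix $i\in H$. We have

$$
\big\|v_i-\|v_i\|Z\big\|^2=2\|v_i\|\big(\|v_i\|-\langle v_i,Z\rangle\big).
$$

Since $2\|v_i\|\le k$, Jensen's inequality gives $\mathbb E\big\|v_i-\|v_i\|Z\big\|\le\sqrt{k\varepsilon}$.

Let $\pi_i\in\mathbb R^2$ be the posterior over states given $(t_i,Z)$, so $v_i=\bar U\pi_i$. The pseudoinverse $\bar U^+$ is a left inverse of norm $1/\theta$. Let $a(z)$ be the coordinatewise positive part of $\bar U^+z$. Since $\pi_i\ge0$, for each state $\omega$,

$$
\mathbb E\big|\pi_i(\omega)-\|v_i\|a_\omega(Z)\big|\le\tau.
$$

Writing $w_i(s,z)=\Pr(t_i=s,Z=z)\|v_i(s,z)\|$, this becomes

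$$
\sum_{s,z}\big|\Pr(\omega,t_i=s,Z=z)-a_\omega(z)w_i(s,z)\big|\le\tau.
$$

Let $q_i(\cdot\mid z)$ be $w_i(\cdot,z)$ normalized to a probability vector, chosen arbitrarily if $w_i(\cdot,z)=0$. For a nonnegative vector $h$, a probability vector $q$, and a scalar $\lambda\ge0$, the triangle inequality gives $\big\|h-\|h\|_1q\big\|_1\le2\|h-\lambda q\|_1$. Therefore, for each $\omega$,

$$
\sum_z\Pr(\omega,Z=z)\,\big\|\Pr(t_i=\cdot\mid\omega,Z=z)-q_i(\cdot\mid z)\big\|_1\le2\tau.\tag{10}
$$

The vector $q_i(\cdot\mid z)$ is the same in both states.

**Two measures with nearly equal marginals.** Put $r(z)=\min_\omega\Pr(\omega,Z=z)$ and define

$$
Q_\omega(t_H)=\sum_{z:\,r(z)>0}r(z)\Pr(t_H\mid\omega,Z=z).
$$

Each $Q_\omega$ has mass $\alpha$ and satisfies $Q_\omega(t_H)\le\Pr(\omega,t_H)$. By Equation 10, the marginals of $Q_0$ and $Q_1$ on each $T_i$ differ by at most $4\tau$ in $\ell_1$.

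Let $\Lambda(t_H)=\log[\Pr(1,t_H)/\Pr(0,t_H)]$. By conditional independence, $\Lambda$ is a constant plus a sum of single-signal terms, each bounded by $L$. With $I_\omega=\sum_{t_H}Q_\omega(t_H)\Lambda(t_H)$, the equal masses cancel the constant, so

$$
|I_0-I_1|\le4mL\tau.
$$

**Bounding their mass.** Fix $\gamma\in[0,1]$ and let $\Gamma=\sum_{t_H}\Pr(0,t_H)^{1-\gamma}\Pr(1,t_H)^\gamma$. Jensen's inequality gives

$$
\Gamma\ge\sum Q_0e^{\gamma\Lambda}\ge\alpha e^{\gamma I_0/\alpha},\qquad
\Gamma\ge\sum Q_1e^{-(1-\gamma)\Lambda}\ge\alpha e^{-(1-\gamma)I_1/\alpha}.
$$

Raise these inequalities to the powers $1-\gamma$ and $\gamma$, and multiply. Since $\gamma(1-\gamma)\le1/4$,

$$
\Gamma\ge\alpha e^{-mL\tau/\alpha}\ge\alpha-mL\tau.
$$

Finally, $\Gamma$ equals the product in the theorem multiplied by $\Pr(\omega=0)^{1-\gamma}\Pr(\omega=1)^\gamma\le1$. Minimizing over $\gamma$ completes the proof. □

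*Proof of Corollary 1.* Theorem 3 bounds the loss by $e^{-C|H|}+O(me^{-m^2/2})$. Conversely, Theorem 2(a), the inequality $V_{\rm con}\le V(t_H)$, and Equation 9 show that every finite aggregator has loss at least $g_0\alpha(t_H)$.

Chernoff's theorem (Chernoff, 1952) states that the Bayes error for $h$ i.i.d. observations from one of two distinct laws with common finite support, under a fixed positive prior, is $e^{-(1+o(1))Ch}$. Apply it with $h=|H|$. □

### C.4 Uninformative Mediators

*Proof of Theorem 4.* **The aggregator.** Take $O=\mathcal D$, and let $\mathcal P$ be a finite $\varepsilon$-net in $\mathbb S$. Include a motion $a=(H,R)$, with sponsors $H$, for each $H\in\mathcal H$ and each function $R:\mathcal P^H\to\mathcal D$. Its amendment $\Phi_{a,p}$ is the constant map with value $R(p)$.

Let $J$ count the pairs $(a,i)$ with $i\in H_a$. Choose an integer $n\ge\max\{|A|,20m/\varepsilon\}$ with $n^2\ge24kJ/\varepsilon^3$, and define

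$$
\mathsf A^+_\varepsilon(c)=(1-\varepsilon)f(c)+\frac\varepsilon J\sum_{a}\sum_{i\in H_a}\frac{\mathbf 1+p_{a,i}}k.
$$

**Headers are nearly truthful.** Fix an aligned monitor $i$ and a motion $a$ that it sponsors. Consider replacing $p_{a,i}$ by a net point $z'$ nearest to $z_i(t_i)$. By Equation 2, this changes $f$ by at most $24n^{-2}$ in $\ell_1$, and changes $\langle u,f\rangle$ by at most $12n^{-2}$. Obedience and uninformativeness give

$$
\frac{\varepsilon}{kJ}\,\mathbb E\langle b_i(t_i),z'-p_{a,i}\rangle\le12n^{-2},
$$

so the expectation is at most $\varepsilon^2/2$. For every $z\in\mathbb S$, we have $\langle b_i,z\rangle=\|b_i\|(1-\|z-z_i\|^2/2)$. Therefore

$$
\mathbb E\big[\|b_i(t_i)\|\,\|p_{a,i}-z_i(t_i)\|^2\big]\le\varepsilon^2+\varepsilon^2\sqrt k/2\le k\varepsilon^2.
$$

Decode a payload as a signal $s$ whose direction $z_i(s)$ is nearest to it. If $s\ne t_i$, then $\|p_{a,i}-z_i(t_i)\|\ge\|z_i(s)-z_i(t_i)\|/2$, so the integrand above is at least $\chi$. Decoding thus fails with probability at most $k\varepsilon^2/\chi$.

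**The best decoder is among the motions.** Let $R$ decode all aligned payloads and choose an optimal action for the decoded signals. It may choose arbitrarily at signal profiles of probability zero. For $a=(H,R)$ with header payloads $p$, a union bound gives

$$
\mathbb Eu_{R(p)}\ge V(t_H)-mk\varepsilon^2/\chi.
$$

A push leaves all headers unchanged, so obedience implies $\mathbb E\langle u,f(\mathrm{push}_ac_i,c_{-i})-f(c)\rangle\le0$ for every $i\in H$. Equation 1 then yields

$$
\mathbb E\langle u,f(c)\rangle\ge\mathbb Eu_{R(p)}-20m/n\ge\mathbb Eu_{R(p)}-\varepsilon.
$$

Since $U(x)\ge\mathbb E\langle u,f(c)\rangle-\varepsilon$, the theorem follows. □
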